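# Approximating the Laplacian Tensor Clustering Model Within (r−1)!! + ε, with a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Chen, Qi, and Yan cluster a weighted $r$-uniform hypergraph, $r$ even, by minimizing $\operatorname{tr}(\mathcal LX^r)$ over $n\times k$ matrices with orthonormal columns, where $\mathcal L$ is their normalized Laplacian tensor. For $r=2$ this is an eigenvalue problem. We ask how closely the global minimum can be approached when $r\ge4$. For fixed $r$ and $\epsilon>0$, we give a randomized polynomial-time algorithm with factor $(r-1)!!+\epsilon$, valid for all connected hypergraphs and all $k\ge2$. When $k$ is part of the input, no constant factor below $(r-1)!!$ is achievable in polynomial time unless NP has randomized quasi-polynomial algorithms. The lower bound uses the recently announced Unique Games Theorem. Under these assumptions, the threshold for 4-uniform hypergraphs is exactly 3.

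**Key words.** hypergraph clustering, Laplacian tensor, Stiefel manifold, approximation algorithm, unique games, Reed–Muller code

**AMS subject classifications.** 05C65, 15A69, 68Q17, 68W25, 90C22

## 1. Introduction.

Spectral clustering embeds the vertices of a graph or hypergraph in $\mathbb R^k$ and groups the resulting points. The embedding minimizes an energy under an orthogonality constraint. If the energy is quadratic, as in [15], Ky Fan's principle gives the global minimizer in terms of $k$ matrix eigenvectors.

Chang, Chen, Qi, and Yan [5] proposed an energy whose degree equals the order $r$ of the hypergraph. They minimized it by a descent method on the Stiefel manifold and proved that the gradients of the iterates tend to zero. Their analysis does not compare the value reached with the global minimum. This suggests a question: *what is the computational price of replacing the Laplacian matrix by the Laplacian tensor?*

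The closest algorithmic work is that of Deshpande, Tulsiani, and Vishnoi [6] on subspace approximation, where the objective depends only on the span of the columns. We use their convex relaxation. Their rounding, followed by a random rotation of the columns, gives the factor $(2-1/k)^{r/2}((r-1)!!)^2$ for the model of [5]. For $r=4$ this tends to 36.

For a single unit vector and a sum of $r$th powers of *arbitrary* linear forms, the factor $(r-1)!!$ is known to be optimal unless P = NP [6, 8]. Those reductions rely on forms with many nonzero coefficients, whereas every form in a Laplacian tensor compares just two vertices. A lower bound for a nonlinear spectral gap of quadratic growth appears in [11], under the Small-Set Expansion Hypothesis. We do not need that hypothesis.

**Our contributions.** Fix an even $r\ge4$.

I. We prove a Ky Fan type inequality. The tensor model agrees with a convex matrix program within the factor $(r-1)!!$ when a Hadamard matrix of order $k$ exists, and within $(r-1)!!+o(1)$ as $k\to\infty$ (Theorem 3.3).

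II. For fixed $\epsilon>0$, we attain the factor $(r-1)!!+\epsilon$ on connected hypergraphs in randomized polynomial time, uniformly in $k$ (Theorem 4.3).

III. Using the Unique Games Theorem [14], we show that no constant below $(r-1)!!$ is attainable unless NP has randomized quasi-polynomial algorithms (Theorem 5.5). The hard instances have $k=n^{o(1)}$, but $k$ is unbounded.

Section 2 collects notation and two quoted theorems. Sections 3, 4, and 5 prove I, II, and III, respectively, and section 6 records what remains open.

## 2. Preliminaries.

Let $G=(V,E,s)$ be a connected $r$-uniform hypergraph with $n$ vertices, positive rational weights $s_e$, and degrees $d_i=\sum_{e\ni i}s_e$. Its normalized Laplacian tensor [5] is

$$\mathcal L=\sum_{e\in E}s_e\sum_{\{i,j\}\subset e}\mathbf u_{ij}^{\circ r},\qquad \mathbf u_{ij}=d_i^{-1/r}\mathbf e_i-d_j^{-1/r}\mathbf e_j .$$

We abbreviate this as $\sum_\alpha w_\alpha\mathbf u_\alpha^{\circ r}$. For a matrix $X$ with columns $\mathbf x_h$, put $f(X)=\operatorname{tr}(\mathcal LX^r)=\sum_{h,\alpha}w_\alpha\langle\mathbf u_\alpha,\mathbf x_h\rangle^r$. For $2\le k\le n$, the clustering model is

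$$f^*=\min_{X\in\mathbb S_{n,k}}f(X),\qquad \mathbb S_{n,k}=\{X\in\mathbb R^{n\times k}:X^\top X=I\}.\tag{2.1}$$

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. For a random variable, $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. Finite sets carry the uniform probability unless stated otherwise. The letters $\sigma$ and $g$ denote independent uniform signs and standard Gaussians, and their bold versions denote vectors of these. We set

$$\gamma=\|g\|_r,\qquad\text{so that}\qquad\gamma^r=(r-1)!!.$$

For symmetric random vectors, write $\mathbf z\le_{\rm m}\mathbf z'$ if $\mathbb E\langle\mathbf a,\mathbf z\rangle^{2j}\le\mathbb E\langle\mathbf a,\mathbf z'\rangle^{2j}$ for all $\mathbf a$ and all integers $j\ge1$. This order is preserved on applying an independent bounded random matrix. By the binomial theorem, it is also preserved on adding independent symmetric vectors. Jensen's inequality and $\sigma\le_{\rm m}g$ give

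$$\sqrt{a+b}\,\sigma\ \le_{\rm m}\ \sqrt a\,\sigma+\sqrt b\,g\ \le_{\rm m}\ \sqrt{a+b}\,g\qquad(a,b\ge0).\tag{2.2}$$

As is customary, algorithms are described with exact convex optimization, eigendecomposition, and Gaussian sampling. Exponentially small errors cost only polynomial time. They are absorbed in $\epsilon$, since connectivity bounds $\log(1/f^*)$ by a polynomial in the input length.

The next two results are used only in section 5.

**Theorem 2.1** (see [4, Theorem 1]). *There is an absolute constant $c\in(0,1]$ with the following property. Let $t\ge d+2$, and suppose that the indicator of $S\subset\mathbb F_2^t$ differs in at least $s$ points from every polynomial of degree at most $t-d-1$. Then a uniformly random affine subspace of codimension $d$ meets $S$ in an odd number of points with probability at least $c\min\{s/2^d,1\}$.*

A *unique game* with alphabet $[R]=\{1,\dots,R\}$ is a list of constraints $(u,v,\pi)$, where $u\ne v$ are vertices and $\pi$ permutes $[R]$. A labeling $\ell$ satisfies the constraint if $\ell(v)=\pi(\ell(u))$. The *value* of the game is the largest fraction of constraints satisfied by one labeling.

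**Theorem 2.2** (see [14]). *For every $\eta\in(0,1/2)$ there are an integer $R$ and a deterministic polynomial-time reduction from 3SAT to unique games with alphabet $[R]$. Satisfiable formulas give value at least $1-\eta$, and unsatisfiable formulas give value at most $\eta$.*

Reference [14] is a 2026 preprint. Without it, section 5 holds under Khot's Unique Games Conjecture.

## 3. A Ky Fan inequality for the Laplacian tensor.

Following [6], consider the convex program

$$\Phi^*=\min\{\Phi(P):0\preceq P\preceq I,\ \operatorname{tr}P=k\},\qquad\Phi(P)=\sum_\alpha w_\alpha(\mathbf u_\alpha^\top P\mathbf u_\alpha)^{r/2}.\tag{3.1}$$

For $r=2$, its value would be the sum of the $k$ smallest Laplacian eigenvalues. Rounding $P$ to a subspace and then choosing a random basis pays the Gaussian moment twice. We control the two steps together and pay it once.

### 3.1. Random frames dominated by a Gaussian.

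We move mass by plane rotations, as in the usual proof of the Schur–Horn theorem. The rotations are ordered so that each acts on coordinates whose Gaussian components have equal variance.

**Lemma 3.1.** *Let $0\preceq P\preceq I$ and $\operatorname{tr}P=k$. One can sample in polynomial time a matrix $Y\in\mathbb S_{n,k}$, with columns in the range of $P$, such that $Y\boldsymbol\sigma\le_{\rm m}P^{1/2}\mathbf g$ for $\boldsymbol\sigma$ independent of $Y$.*

*Proof.* Assume $P=\operatorname{diag}(p_1,\dots,p_n)$ with $p_1\ge\dots\ge p_n$. We maintain a random frame $Y$ and deterministic numbers $0\le\theta_i\le q_i$ such that $\sum_iq_i=k$ and

$$Y\boldsymbol\sigma\le_{\rm m}\big(\sqrt{q_i-\theta_i}\,\sigma_i'+\sqrt{\theta_i}\,g_i\big)_{i=1}^n.\tag{3.2}$$

We also maintain a level $\theta$ with these properties:

- For $j\le k$, we have $q_j\ge p_j$ and $\theta_j\le\theta$.
- For $i>k$, we have $q_i\le p_i$.
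- On $A=\{i>k:q_i<p_i\}$, we have $q_i=\theta_i=\theta$.

Initially $Y=(\mathbf e_1,\dots,\mathbf e_k)$, the vector $q$ is the indicator of $[k]$, and all $\theta$'s vanish.

Suppose $q\ne p$. Then $A$ is nonempty, and some $j\le k$ has $q_j>p_j$. The ordering of the $p_i$ gives $p_j>\theta$. Set

$$\Delta=\min\Big\{\frac{q_j-p_j}{|A|},\ \min_{i\in A}p_i-\theta\Big\}.$$

Multiply $Y$ on the left by a rotation in the plane of $\mathbf e_j$ and $\sum_{i\in A}\mathbf e_i$, through an angle with squared sine $|A|\Delta/(q_j-\theta)\le1$. Then multiply the rows in $A$ by new independent signs.

To follow (3.2) through this step, first raise $\theta_j$ to $\theta$, which (2.2) permits. On the coordinates $\{j\}\cup A$, the right side is now $\sqrt{q_j-\theta}\,\sigma_j'\mathbf e_j+\sqrt\theta\,\mathbf g$. Its Gaussian term is invariant under both operations. The result therefore has independent coordinates, distributed as

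$$\sqrt{q_j-|A|\Delta-\theta}\,\sigma+\sqrt\theta\,g\quad\text{at }j,\qquad \sqrt\Delta\,\sigma+\sqrt\theta\,g\quad\text{at each }i\in A.$$

By (2.2), the latter is dominated by $\sqrt{\theta+\Delta}\,g$. All the invariants hold after we decrease $q_j$ by $|A|\Delta$ and increase $\theta$ and $q_i,\theta_i$ $(i\in A)$ by $\Delta$.

Each step creates a new equality $q_i=p_i$, so $q=p$ after at most $n$ steps. The claim then follows from (3.2) and (2.2). Rows with $p_i=0$ remain zero throughout. ∎

**Lemma 3.2.** *Let $Q$ be an orthogonal $k\times k$ matrix with all $Q_{jh}^2\le\kappa/k$. With $Y$ as above, every column of $X=Y\operatorname{diag}(\boldsymbol\sigma)Q\in\mathbb S_{n,k}$ satisfies*

$$\mathbb E\,\mathcal L\mathbf x_h^r\le\gamma^r(\kappa/k)^{r/2}\Phi(P).$$

*Proof.* The moment $\mathbb E(\sum_ja_j\sigma_j)^r$ is a polynomial in the $a_j^2$ with nonnegative coefficients. Conditioning on $Y$ therefore gives $\mathbb E\langle\mathbf u,\mathbf x_h\rangle^r\le(\kappa/k)^{r/2}\mathbb E\langle\mathbf u,Y\boldsymbol\sigma\rangle^r$. Apply Lemma 3.1 to each $\mathbf u_\alpha$ and sum. ∎

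A normalized Hadamard matrix gives $\kappa=1$. The discrete cosine transform gives $\kappa=2$ in every order.

### 3.2. Comparison with the convex program.

**Theorem 3.3.** *There are numbers $\beta_k$, depending only on $k$ and $r$ and tending to $1$ as $k\to\infty$, such that*

$$k^{1-r/2}\Phi^*\le f^*\le\beta_k\,(r-1)!!\;k^{1-r/2}\Phi^*.$$

*A random frame meeting the upper bound in expectation can be sampled in polynomial time. If a Hadamard matrix of order $k$ exists, the inequality holds with $1$ in place of $\beta_k$.*

*Proof.* For a matrix $B$ with $b$ columns, the power mean inequality gives

$$\Phi(BB^\top)\le b^{r/2-1}f(B).\tag{3.3}$$

This proves the lower bound. The Hadamard case follows from Lemma 3.2.

In general, let $N$ be the largest integer of the form $2^i12^j$, $i,j\ge0$, not exceeding $k$, and put $b=k-N$. Tensor products give an explicit Hadamard matrix of order $N$. Since $\log12/\log2$ is irrational, $b/k\to0$.

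Let $P$ solve (3.1). Apply Lemma 3.2 with $\kappa=2$, and let $B$ consist of the first $b$ columns. Using (3.3), we get

$$\mathbb Ef(B)\le b\gamma^r(2/k)^{r/2}\Phi^*,\qquad\mathbb E\Phi(BB^\top)\le\gamma^r(2b/k)^{r/2}\Phi^*.$$

The matrix $P'=(I-BB^\top)P(I-BB^\top)$ satisfies $0\preceq P'\preceq I$ and $\operatorname{tr}P'\ge N$. Moreover, $(\mathbf u^\top P'\mathbf u)^{1/2}\le\|P^{1/2}\mathbf u\|+\|B^\top\mathbf u\|$. Minkowski's inequality yields

$$\mathbb E\Phi(P')\le\big(1+\gamma\sqrt{2b/k}\big)^r\Phi^*.$$

Scale $P'$ down to trace $N$ and apply Lemma 3.2 in order $N$ with $\kappa=1$. The new columns lie in the range of $P'$, so they complete $B$ to an element of $\mathbb S_{n,k}$. The upper bound follows with

$$\beta_k=2^{r/2}\,b/k+(k/N)^{r/2-1}\big(1+\gamma\sqrt{2b/k}\big)^r.\qquad∎$$

## 4. Computation of an approximate minimizer.

Theorem 3.3 handles large $k$. For bounded $k$ we strengthen the relaxation.

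A *pseudo-expectation of degree $2j$* is a linear functional $\tilde E$ on polynomials of degree at most $2j$ in the entries of $X$ such that

$$\tilde E1=1,\qquad\tilde Eq^2\ge0\ \ (\deg q\le j),\qquad\tilde E[(X^\top X-I)q]=0\ \ (\deg q\le2j-2).$$

For a fixed degree at least $r$, minimizing $\tilde Ef$ is a semidefinite program of polynomial size and value at most $f^*$.

Regard $X$ as a vector in $\mathbb R^{nk}$. Its mean $\mathbf m$ and covariance $\Sigma\succeq0$ under $\tilde E$ satisfy $\|\mathbf m\|^2+\operatorname{tr}\Sigma=k$. We make $\Sigma$ small by reweighting, in the spirit of [3] and of stochastic localization [7].

**Lemma 4.1.** *Given $\tilde E$ of degree $r+2J$, one can sample a pseudo-expectation $\tilde E'$ of degree at least $r$ such that $\mathbb E[\tilde E'f]=\tilde Ef$ and its covariance satisfies $\mathbb E\|\Sigma'\|\le2k/\sqrt J$.*

*Proof.* Let $\mathbf v$ be a top unit eigenvector of $\Sigma$, and put $q_\pm=1\pm\langle\mathbf v,X-\mathbf m\rangle/(2\sqrt k)$. Modulo the constraint $\|X\|_F^2=k$,

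$$q_\pm=\Big(\frac12\mp\frac{\langle\mathbf v,\mathbf m\rangle}{2\sqrt k}\Big)+\frac1{4k}\|X\pm\sqrt k\,\mathbf v\|_F^2 .$$

The first term is nonnegative, and $\tilde Eq_\pm=1$. Thus the functionals $q\mapsto\tilde E[q_\pm q]$ are pseudo-expectations of degree two less. Their average is $\tilde E$, and their means are $\mathbf m\pm\|\Sigma\|\mathbf v/(2\sqrt k)$.

Choosing one of them at random increases $\|\mathbf m\|^2$ by $\|\Sigma\|^2/(4k)$ in expectation. Repeat this $J$ times. Since $\|\mathbf m\|^2\le k$ at every stage, $\sum_{j<J}\mathbb E\|\Sigma_j\|^2\le4k^2$. Stop at a uniformly random $j\in\{0,\dots,J-1\}$. ∎

We finish with a Gaussian sample and a polar decomposition, a rounding also used in [1].

**Proposition 4.2.** *Fix $k$ and $\epsilon\in(0,1)$. One can sample in polynomial time a matrix which, with probability at least $\epsilon/4$, lies in $\mathbb S_{n,k}$ and has objective value at most $(1+\epsilon)^2\gamma^rf^*$.*

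*Proof.* Minimize $\tilde Ef$ in degree $r+2J$ and apply Lemma 4.1. Let $Z$ be a Gaussian $n\times k$ matrix with the mean and covariance of $\tilde E'$.

For a linear form $l$, Cauchy–Schwarz makes the sequence $\tilde E'l^{2j}$, $0\le j\le r/2$, log-convex. Together with (2.2), this gives

$$\mathbb E[l(Z)^r\mid\tilde E']\le\gamma^r(\tilde E'l^2)^{r/2}\le\gamma^r\tilde E'l^r .$$

Hence $\mathbb Ef(Z)\le\gamma^rf^*$. By Markov's inequality, $f(Z)\le(1+\epsilon)\gamma^rf^*$ with probability at least $\epsilon/2$.

Given $\tilde E'$, the matrix $Z^\top Z$ has mean $I$. The Gaussian Poincaré inequality bounds the variance of each entry by $4\|\Sigma'\|$. Therefore $\mathbb E\|Z^\top Z-I\|_F^2\le8k^3/\sqrt J$.

Choose $J=J(k,r,\epsilon)$ so large that, with probability at least $1-\epsilon/4$, the matrix $(Z^\top Z)^{-1/2}$ exists and has norm at most $(1+\epsilon)^{1/r}$ on $\ell_r^k$. On this event, $X=Z(Z^\top Z)^{-1/2}$ is feasible and $f(X)\le(1+\epsilon)f(Z)$. ∎

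**Theorem 4.3.** *Fix an even $r\ge4$ and $\epsilon>0$. Given a connected weighted $r$-uniform hypergraph and $2\le k\le n$, a randomized polynomial-time algorithm finds, with probability at least $2/3$, a matrix $X\in\mathbb S_{n,k}$ with*

$$\operatorname{tr}(\mathcal LX^r)\le\big((r-1)!!+\epsilon\big)f^*.$$

*Proof.* Choose $k_0$ such that $\beta_k\gamma^r\le\gamma^r+\epsilon/2$ for $k>k_0$. For these $k$, use Theorem 3.3 and Markov's inequality. For $k\le k_0$, use Proposition 4.2 with a smaller $\epsilon$. In both cases the success probability has a positive lower bound depending only on $r$ and $\epsilon$. Repeat and keep the best frame. ∎

## 5. Optimality of the factor.

We replace each vertex of a unique game by a test graph. A good labeling will give functions whose edge differences have nearly constant modulus. Without one, the differences have at least the Gaussian $r$th moment.

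The obstacle is that functions constant on each test graph can be cheap in both cases. We take $k$ much larger than the number of test graphs, so that orthogonality limits their use. Each label must then supply $k$ orthonormal functions. To keep the size quasi-polynomial we use the short code of Barak et al. [2], with a different noise distribution that makes the differences constant in modulus.

### 5.1. A stable moment inequality.

**Lemma 5.1.** *For every $\epsilon\in(0,1)$ there is $C=C(r,\epsilon)$ with the following property. If $\zeta_1,\dots,\zeta_R$ are independent symmetric variables with finite variances $\Gamma_i$, then every random variable $Z$ on the same space satisfies*

$$\|Z\|_r^2\ge(1-\epsilon)\gamma^2\sum_i\Gamma_i-C\Big(\max_i\Gamma_i+\Big\|Z-\sum_i\zeta_i\Big\|_2^2\Big).$$

*Proof.* Suppose there are counterexamples for $C=1,2,\dots$, scaled so that $\sum_i\Gamma_i=1$. Along this sequence $\|Z\|_r^2\le(1-\epsilon)\gamma^2$, while $\max_i\Gamma_i$ and $\|Z-\sum_i\zeta_i\|_2$ tend to zero.

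Pass to a subsequence on which $Z$ and $\sum_i\zeta_i$ converge in law to a variable $Y$. It is symmetric, and it is infinitely divisible by Khinchin's theorem on null arrays [9]. Since $r>2$, the variables $Z^2$ are uniformly integrable, so $\mathbb EY^2=1$. Fatou's lemma gives $\mathbb EY^r<\gamma^r$.

The cumulants of $Y$ of orders $3,\dots,r$ are the moments of its symmetric Lévy measure. Hence all cumulants up to order $r$ are nonnegative. In the moment–cumulant formula for $\mathbb EY^r$, the pair partitions alone contribute $(r-1)!!=\gamma^r$. This is a contradiction. ∎

### 5.2. The test graph.

Let $M=2^d$ and $k=2^{t-d}\ge4$. Partition $\mathbb F_2^t=\mathbb F_2^{t-d}\times\mathbb F_2^d$ into the $k$ blocks $B_h=\{h\}\times\mathbb F_2^d$. Consider the multiplicative group

$$\Omega=\big\{((-1)^{p(a)})_{a\in\mathbb F_2^t}:\deg p\le d\big\}.$$

Its characters have the form $x\mapsto\prod_{a\in S}x_a$. Let $|\chi|$ be the least size of a set $S$ representing $\chi$. By Reed–Muller duality [12], $S$ represents the trivial character exactly when its indicator has degree at most $t-d-1$. A nonempty such set has at least $2M$ points. In particular, any $2M-1$ coordinates of a uniform $x\in\Omega$ are independent signs.

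Fix a rational $\delta\in(0,1/2)$. Draw a random subset of $\mathbb F_2^t$ as follows:

- with probability $1-2\delta$, the graph of a uniform affine map $\mathbb F_2^{t-d}\to\mathbb F_2^d$;
- with probability $\delta$, a uniform affine subspace of codimension $d$;
- with probability $\delta$, the empty set.

Reversing signs on such a set is a translation of $\Omega$. Each point is included with probability $(1-\delta)/M$, and each pair of distinct points with probability at most $(1-\delta)/M^2$.

Let $F=(F_1,\dots,F_R)$ consist of independent such sets. For $x\in\Omega^R$, obtain $x^F$ by reversing $x_i$ on $F_i$ for every $i$. For a function $\phi:\Omega^R\to\mathbb R$ and a character $\chi=(\chi_1,\dots,\chi_R)$, define

$$\nabla\phi(x,F)=\frac{\sqrt M}2\big(\phi(x)-\phi(x^F)\big),\qquad|\chi|=\sum_i|\chi_i|.$$

Let $N_\chi$ count the indices $i$ for which $F_i$ reverses the sign of $\chi_i$, and put $L(\chi)=M\Pr[N_\chi\text{ is odd}]$. Parseval's identity gives

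$$\|\nabla\phi\|_2^2=\sum_\chi L(\chi)\hat\phi(\chi)^2.\tag{5.1}$$

**Lemma 5.2.** *Let $1\le D\le M$ be an integer, and put $\Lambda=c\delta D/2$.*

(1) *If $1\le|\chi|\le D$, then $1-\delta\le L(\chi)\le D$ and $\mathbb EN_\chi(N_\chi-1)\le D^2/M^2$.*

(2) *If $|\chi|>D$, then $L(\chi)\ge\Lambda$.*

*Proof.* Let $p_i\le|\chi_i|/M$ be the probability that $F_i$ reverses $\chi_i$.

(1) The two upper bounds follow from $\sum_ip_i\le D/M$ and independence. Represent $\chi$ by $s=|\chi|$ coordinates, and let $N$ count those that are reversed. Since $\mathbf 1[N\text{ odd}]\ge N-N(N-1)$ and $1\le s\le M$,

$$L(\chi)\ge(1-\delta)\,s\Big(1-\frac{s-1}M\Big)\ge1-\delta.$$

(2) Theorem 2.1 gives $p_i\ge c\delta\min\{|\chi_i|,D\}/M$. The empty set gives $1-p_i\ge\delta$. Hence $|1-2p_i|\le\exp(-2c\delta\min\{|\chi_i|,D\}/M)$, and

$$L(\chi)=\frac M2\Big(1-\prod_i(1-2p_i)\Big)\ge\frac M2\big(1-e^{-2c\delta D/M}\big)\ge\Lambda.\qquad∎$$

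Define the block sums and the low-degree influences by

$$y_{i,h}(x)=\frac1{\sqrt M}\sum_{a\in B_h}x_{i,a},\qquad I_i(\phi)=\sum_{|\chi|\le D,\ \chi_i\ne1}\hat\phi(\chi)^2,\qquad I(\phi)=\Big(\sum_iI_i(\phi)^2\Big)^{1/2}.$$

The $y_{i,h}$ are orthonormal, and $\|y_{i,h}\|_r\le\gamma$. Also $\sum_iI_i(\phi)\le D\operatorname{Var}\phi$.

**Proposition 5.3.** *For every $\epsilon\in(0,1)$ there are $\delta,D,d,C_1$, depending only on $r$ and $\epsilon$, such that the following hold for all $R$, all $t\ge d+2$, and all $\phi$.*

(1) $\|\nabla y_{i,h}\|_r^r\le1+\epsilon$.

(2) $\|\nabla\phi\|_r^2\ge\frac12\operatorname{Var}\phi$.

(3) $\|\nabla\phi\|_r^2\ge(1-\epsilon)\gamma^2\operatorname{Var}\phi-C_1I(\phi)$.

*Proof.* We will choose $\delta\le2^{-r^2}\epsilon$, then $D$ with $\Lambda\ge1$, and then $M>2D$.

(1) We have $\nabla y_{i,h}=\sum_{a\in B_h\cap F_i}x_{i,a}$. This equals $\pm1$ when $F_i$ is the graph of a map. Suppose instead that $F_i$ is a uniform affine subspace. Given that it contains $j\ge1$ specified points, any point outside their affine span is included with probability at most $1/M$. The conditional mean of $|B_h\cap F_i|$ is thus at most $2^{j-1}+1\le2^j$. Induction on the exponent gives $\mathbb E|B_h\cap F_i|^r\le2^{r^2}$, which proves (1).

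(2) This follows from (5.1) and Lemma 5.2.

(3) We may assume $\mathbb E\phi=0$, $\|\phi\|_2=1$, and $\|\nabla\phi\|_r\le\gamma$. The sum in (5.1) is then at most $\gamma^2$.

*Smoothing.* Put $\phi_1=\sum_\chi e^{-\delta L(\chi)}\hat\phi(\chi)\chi$. This is the average of $\phi$ after a Poisson number of independent steps $x\mapsto x^F$, with mean $\delta M/2$. It is an average of translates of $\phi$, so $\|\nabla\phi_1\|_r\le\|\nabla\phi\|_r$. Let $\phi_0$ be the part of $\phi_1$ with $|\chi|\le D$. By (5.1) and Lemma 5.2(2),

$$1\ge\|\phi_0\|_2^2\ge1-2\delta\gamma^2-\gamma^2/\Lambda,\qquad\|\nabla(\phi_1-\phi_0)\|_2^2\le\gamma^2e^{-2\delta\Lambda}.\tag{5.2}$$

*Passing to independent summands.* Define

$$\xi_i(x,F_i)=\sqrt M\sum_\chi\hat\phi_0(\chi)\chi(x)\,\mathbf 1[F_i\text{ reverses }\chi_i].$$

Take independent signs $\sigma_i$, and obtain $x'$ from $x$ by reversing $x_i$ on $F_i$ whenever $\sigma_i=-1$. The pair $(x',F)$ has the same law as $(x,F)$. Thus $Z=\nabla\phi_1(x',F)$ satisfies $\|Z\|_r\le\|\nabla\phi\|_r$.

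Compare the coefficients of $\sqrt M\hat\phi_0(\chi)\chi(x)$ in $\nabla\phi_0(x',F)$ and in $\sum_i\sigma_i\xi_i$. They agree if $N_\chi\le1$. Otherwise their squared difference is at most $(N_\chi+1)^2\le5N_\chi(N_\chi-1)$. Parseval's identity in $x$, Lemma 5.2(1), and (5.2) give

$$\Big\|Z-\sum_i\sigma_i\xi_i\Big\|_2^2\le2\gamma^2e^{-2\delta\Lambda}+10D^2/M.\tag{5.3}$$

*Conditional variances.* Given $x$, the variables $\sigma_i\xi_i$ are independent and symmetric, with variances $\Gamma_i(x)=\mathbb E_{F_i}\xi_i^2$. Regarding $\chi_i$ as a character of $\Omega^R$, we have $\mathbb E\Gamma_i=\sum_\chi L(\chi_i)\hat\phi_0(\chi)^2$. Therefore

$$\sum_i\mathbb E\Gamma_i\ge(1-\delta)\|\phi_0\|_2^2,\qquad\mathbb E\Gamma_i\le DI_i(\phi).\tag{5.4}$$

For fixed $F_i$, the function $\xi_i$ has degree at most $D$ in $4D$-wise independent signs. Bonami's inequality [13] gives $(\mathbb E_x\xi_i^4)^{1/2}\le3^D\mathbb E_x\xi_i^2$. By Minkowski's inequality, $\|\Gamma_i\|_2\le3^D\mathbb E\Gamma_i$. Consequently,

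$$\mathbb E\max_i\Gamma_i\le\Big(\sum_i\|\Gamma_i\|_2^2\Big)^{1/2}\le3^DD\,I(\phi).\tag{5.5}$$

Apply Lemma 5.1 with $\epsilon/2$, conditionally on $x$, and average using $\|Z\|_r^2\ge\mathbb E_x(\mathbb E[Z^r\mid x])^{2/r}$. By (5.2)–(5.5),

$$\begin{aligned}\|\nabla\phi\|_r^2\ge{}&(1-\epsilon/2)\gamma^2(1-\delta)\big(1-2\delta\gamma^2-\gamma^2/\Lambda\big)\\&-C\big(2\gamma^2e^{-2\delta\Lambda}+10D^2/M\big)-C3^DD\,I(\phi).\end{aligned}$$

The constant $C$ depends only on $r$ and $\epsilon$. Taking $\delta$ small, then $D$ large, and then $M$ large proves (3) with $C_1=C3^DD$. ∎

### 5.3. From a unique game to a hypergraph.

First we make the game regular. Replace every vertex by as many copies as its degree, and call the new vertex set $U$. To sample a constraint, choose an original one, orient it at random (inverting $\pi$ if it is reversed), and choose a uniform copy of each endpoint. Both endpoints are now uniform on $U$. The value is unchanged, since a labeling of the copies induces a random labeling of the original vertices with the same expected value.

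Fix a rational $\epsilon\in(0,1/4)$ and the parameters of Proposition 5.3. Let $\Xi=U\times\Omega^R$. For $\phi:\Xi\to\mathbb R$, write $\phi_u=\phi(u,\cdot)$ and $\phi_v^\pi(x)=\phi_v(x^\pi)$, where $(x^\pi)_{\pi(i)}=x_i$. Define

$$\mathcal E(\phi)=\mathbb E_u\|\nabla\phi_u\|_r^r+W\,\mathbb E_{(u,v,\pi)}\|\phi_u-\phi_v^\pi\|_r^r+\frac{\epsilon}{(2\gamma)^r}\,\mathbb E_{p,q\in\Xi}(\phi(p)-\phi(q))^r .$$

The last term serves only to ensure connectivity. Part (2) of the next lemma uses the influence decoding of [10].

**Lemma 5.4.** *There are an integer $W$ and a number $\eta>0$, depending only on $r$ and $\epsilon$, such that the following hold.*

(1) *If the game has value at least $1-\eta$, there are $k$ orthonormal functions on $\Xi$, each with $\mathcal E\le1+3\epsilon$.*

(2) *If the game has value at most $\eta$, every $\phi$ satisfies $\mathcal E(\phi)^{2/r}\ge(1-2\epsilon)\gamma^2\,\mathbb E_u\operatorname{Var}\phi_u$.*

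*Proof.* (1) Given a good labeling $\ell$, take the functions $(u,x)\mapsto y_{\ell(u),h}(x)$. They are orthonormal, and satisfied constraints contribute nothing to the second term. Each has energy at most $1+2\epsilon+W\eta(2\gamma)^r$. It suffices to have $\eta\le\epsilon/(W(2\gamma)^r)$.

(2) Put $a_u=\operatorname{Var}\phi_u$. We may assume $\mathbb Ea_u=1$ and $\mathcal E(\phi)\le\gamma^r$. Since $r\ge4$, Proposition 5.3(2) gives $\mathbb Ea_u^2\le4\gamma^4$.

For $\tau>0$, let $\mu$ be the measure of $A=\{u:\max_iI_i(\phi_u)\ge\tau\}$. We have $I(\phi_u)\le\sqrt{\tau Da_u}$ outside $A$, and $I(\phi_u)\le Da_u$ everywhere. By Cauchy–Schwarz,

$$\mathbb E_uI(\phi_u)\le\sqrt{\tau D}+2\gamma^2D\sqrt\mu.\tag{5.6}$$

Call a constraint *good* if $u\in A$, both $a_u$ and $a_v$ are at most $1/\tau$, and $\|\phi_u-\phi_v^\pi\|_2\le\sqrt\tau/2$. By Markov's inequality, good constraints have probability at least $\mu-2\tau-(2\gamma/\sqrt\tau)^r/W$.

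Label each $u$ independently and uniformly from the list $\{i:I_i(\phi_u)\ge\tau/4\}$, or arbitrarily if the list is empty. On a good constraint, both lists have at most $4D/\tau^2$ elements. Choose $i$ with $I_i(\phi_u)\ge\tau$. Since $\sqrt{I_i}$ is a seminorm bounded by $\|\cdot\|_2$, we get $I_{\pi(i)}(\phi_v)=I_i(\phi_v^\pi)\ge\tau/4$. The constraint is therefore satisfied with probability at least $\tau^4/(16D^2)$. It follows that

$$\mu\le2\tau+\frac{(2\gamma/\sqrt\tau)^r}W+\frac{16D^2\eta}{\tau^4}.$$

Choose $\tau$ small, then $W$ large, and then $\eta$ small, so that the right side of (5.6) is at most $\epsilon/C_1$. Jensen's inequality and Proposition 5.3(3) now give

$$\mathcal E(\phi)^{2/r}\ge\mathbb E_u\|\nabla\phi_u\|_r^2\ge(1-\epsilon)\gamma^2-\epsilon\ge(1-2\epsilon)\gamma^2.\qquad∎$$

**Theorem 5.5.** *Fix an even $r\ge4$ and $1\le\rho<(r-1)!!$. Given Theorem 2.2, there is a deterministic quasi-polynomial reduction from 3SAT to triples $(G,k,\lambda)$ such that*

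$$f^*\le\lambda\ \text{ for satisfiable formulas},\qquad f^*>\rho\lambda\ \text{ for unsatisfiable formulas}.$$

*Here $G$ is a connected regular weighted $r$-uniform hypergraph, and $k$ is a power of two with $k\le2^{O(\sqrt{\log n})}$. Hence no randomized polynomial-time algorithm approximates (2.1) within $\rho$ for all $k$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog}})$.*

*Proof.* Take $\epsilon$ small, and apply Theorem 2.2 with the $\eta$ of Lemma 5.4. Let $k$ be the least power of two with $k\ge|U|/\epsilon$. Write

$$\mathcal E(\phi)=\sum_{\{p,q\}\subset\Xi}w_{pq}(\phi(p)-\phi(q))^r.$$

The weights are positive rationals, and their sum is bounded in terms of $r$ and $\epsilon$.

*Construction.* Let $V=\Xi\times[r]$, and split $[r]$ into halves $H_1$ and $H_2$. For each pair $p\ne q$, add the edges $\{p,q\}\times H_1$ and $\{p,q\}\times H_2$, each of weight $2w_{pq}/r^2$. For each $p$, add the edge $\{p\}\times[r]$ with weight $T-2r^{-2}\sum_qw_{pq}$. Here $T$ is a large integer constant, so this weight is at least $T/2$.

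The hypergraph is connected and every degree equals $T$. Thus for $\psi:V\to\mathbb R$ and $\mathbf x=\psi/\sqrt n$,

$$\mathcal L\mathbf x^r=T^{-1}n^{-r/2}\mathcal H(\psi),\qquad\mathcal H(\psi)=\sum_es_e\sum_{\{i,j\}\subset e}(\psi(i)-\psi(j))^r.$$

Elements of $\mathbb S_{n,k}$ correspond to orthonormal families $\psi_1,\dots,\psi_k$ in $L^2(V)$. Put $\lambda=(1+3\epsilon)kT^{-1}n^{-r/2}$.

*Satisfiable formulas.* If $\psi(p,a)=\phi(p)$, then $\mathcal H(\psi)=\mathcal E(\phi)$. Lemma 5.4(1) gives $f^*\le\lambda$.

*Unsatisfiable formulas.* Let $\bar\psi(p)$ be the average of $\psi(p,\cdot)$. Apply Jensen's inequality to the $r^2/2$ vertex pairs joining $p$ to $q$. This gives $\mathcal H(\psi)\ge\mathcal E(\bar\psi)$. The edges $\{p\}\times[r]$ give $\mathcal H(\psi)\ge(T/2)\max|\psi-\bar\psi|^r$.

Let $\Pi$ be the orthogonal projection onto the functions depending only on $u\in U$. By Lemma 5.4(2), for $T$ large enough,

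$$\begin{aligned}\|\psi-\Pi\psi\|_2^2&=\|\psi-\bar\psi\|_2^2+\mathbb E_u\operatorname{Var}\bar\psi_u\\&\le\Big((2/T)^{2/r}+\frac1{(1-2\epsilon)\gamma^2}\Big)\mathcal H(\psi)^{2/r}\le\frac{\mathcal H(\psi)^{2/r}}{(1-3\epsilon)\gamma^2}.\end{aligned}$$

Every orthonormal family satisfies $\sum_h\|\Pi\psi_h\|_2^2\le\operatorname{rank}\Pi=|U|\le\epsilon k$. Summing over $h$ and using the power mean inequality, we obtain

$$\frac1k\sum_h\mathcal H(\psi_h)\ge\big((1-\epsilon)(1-3\epsilon)\big)^{r/2}\gamma^r.$$

For sufficiently small $\epsilon$ this exceeds $\rho(1+3\epsilon)$, so $f^*>\rho\lambda$.

*Size.* The parameters $d$ and $R$ are constants, and $t=d+\log_2k=O(\log|U|)$. Since $\log_2|\Omega|=\sum_{j\le d}\binom tj$, we have $n=2^{O(\log^d|U|)}$. The weights can be computed by enumeration in time polynomial in $n$. Finally, $d\ge2$ gives $\log_2n\ge\binom t2$, and hence $k\le2^{O(\sqrt{\log n})}$. ∎

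## 6. Conclusions.

For fixed even $r$, the tensor clustering model of [5] can be solved globally within the factor $(r-1)!!+\epsilon$ in randomized polynomial time. Given the Unique Games Theorem, this constant is optimal when $k$ is part of the input, unless NP has randomized quasi-polynomial algorithms. The matrix model corresponds to the value $1!!=1$, and orders 4, 6, and 8 have thresholds 3, 15, and 105. These results concern the optimization problem and do not assess the subsequent $k$-means step.

Two questions remain. The reduction needs $k$ to grow, so it does not determine the threshold for a fixed number of clusters or for the second smallest Z-eigenvalue. It is also quasi-polynomial, solely because of the size of $\Omega$. An explicit test graph of size polynomial in $k$ with the same properties would give NP-hardness.
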